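# A Derivative-Free Descent Method of Optimal Order for Strongly Monotone Complementarity Problems with Hölder Continuous Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamada, Yamashita and Fukushima proved linear convergence of a derivative-free descent method for the strongly monotone nonlinear complementarity problem in $R^n$. We give a descent method for the same merit function that needs no problem constants and converges linearly for every locally Lipschitz, strongly monotone mapping. If the Jacobian is Hölder continuous with exponent $\nu\in(0,1]$ near the solution, the method converges with R-order at least $\tau$ per function evaluation, where $\tau>1$ solves $\tau^{n+1}=\tau^n+\nu$. Neither strict complementarity nor general position of the iterates is assumed. We prove that no deterministic method using only function values can guarantee a higher order on this class. On smoother problems the same method attains a higher order, and we bound the best possible order from above; the two bounds differ when $n\ge2$. All results count function evaluations and assume that the subproblems are solved exactly.

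**Keywords.** Nonlinear complementarity problem, derivative-free method, merit function, secant method, order of convergence, lower bound.

## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Yamada, Yamashita and Fukushima [20] studied the merit function

$$\Psi_\alpha(x)=\sum_{i=1}^n\phi_\alpha(x_i,F_i(x)),\qquad \phi_\alpha(a,b)=\frac\alpha2(ab)_+^2+\frac12\left(\sqrt{a^2+b^2}-a-b\right)^2,$$

where $\alpha\ge0$. This function is nonnegative and vanishes exactly at the solutions of (1). They reduce it by a search that uses only values of $F$. Their main result [20, Theorem 5.1] states that, for strongly monotone and continuously differentiable $F$, the merit values converge Q-linearly and the iterates R-linearly. Its proof also uses Lipschitz continuity of $\nabla F$ on a level set.

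Related linearly convergent descent methods appear in [15, 5]. Operator extrapolation [13] achieves $O((L/\mu)\log(1/\epsilon))$ evaluations, where $\mu$ is the modulus of strong monotonicity and $L$ is the Lipschitz constant.

In a fixed dimension one can do better than linear convergence, and the natural measure is the R-order *per evaluation of $F$*. Most known results concern equations.

- Newton's method with finite differences has order $2^{1/(n+1)}$. Reusing Jacobian approximations improves this [3].
- Broyden's method has order at least $2^{1/(2n)}$ [7].
- Quasi-Newton methods were extended to generalized equations, including the NCP, by Josephy [12]. Jiang and Mokhtari [11] gave global superlinear bounds for strongly monotone equations, but those bounds do not give an order above one.
- The sequential secant method has order at least $\tau_n$, the positive root of $t^{n+1}=t^n+1$, *provided that* every $n+1$ consecutive iterates are uniformly in general position [16, Section 11.3]. The method does not ensure this condition, whose role is studied in [10, 19]. Polak [18] avoids it and obtains order $\tau_n$ per iteration, at two evaluations per iteration.

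For $n=1$, Brent, Winograd and Wolfe [4] showed that methods using only function values cannot exceed order two.

In this paper we determine the optimal order for strongly monotone NCPs with Hölder continuous Jacobians, in every dimension. For a smoothness index $p\in(1,\infty]$, put

$$\omega_d=\min\{1,(p-d)_+\},\qquad N_d=\binom{n+d}{n}\qquad(d=0,1,\dots).$$

Define $\tau=\tau(n,p)>1$ and $\bar\tau=\bar\tau(n,p)>1$ by

$$\sum_{d\ge0}\omega_d\,\tau^{-N_d}=1,\qquad \sum_{d\ge0}\omega_d\,\bar\tau^{-(dn+1)}=1. \tag{2}$$

These roots exist and are unique because $\sum_d\omega_d=p>1$. We have $\tau\le\bar\tau$, with equality if $p\le2$ or $n=1$. The case of a Lipschitz Jacobian is $p=2$, where $\tau=\bar\tau=\tau_n$.

We prove the following for strongly monotone, locally Lipschitz $F$.

1. A descent method for $\Psi_\alpha$ converges globally and linearly, without differentiability and without knowledge of any problem constant (Theorem 4.1).
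2. If $F$ has smoothness index $p<\infty$ at the solution, the method reaches accuracy $\epsilon$ within $\log_\tau\log(1/\epsilon)+O(1)$ evaluations. It need not know $p$ (Theorem 5.1).
3. Every deterministic method needs $\log_{\bar\tau}\log(1/\epsilon)-O(1)$ evaluations on some problem of that smoothness (Theorem 6.1).

Thus, under the hypotheses used in the proof of [20, Theorem 5.1], linear convergence is improved to order $\tau_n$, and this order is optimal. To our knowledge, attaining $\tau_n$ per evaluation with no condition on the position of the iterates is new even for equations. The same holds for the matching bound for arbitrary deterministic methods when $n\ge2$.

Several ingredients have earlier sources. Weighted least-squares secant models were used by Bierlaire and Crittin [2]. Bounding prediction errors by a determinant is standard in sequential regression; see, for example, [1]. Our choice of the smoothness index follows the idea of Lepskii's adaptation method [14]. The lower bound is an adversary argument in the tradition of [4]. The new steps are to fit the model with accuracies prescribed by the merit function, and to estimate the determinant degree by degree. That estimate replaces the general position assumption.

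Section 2 collects preliminary facts, and Section 3 introduces the models. Section 4 presents the algorithm and its global convergence. Sections 5 and 6 prove the two bounds on the order, and Section 7 discusses what remains open.

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for projection onto $R^n_+$. We fix $\alpha\ge0$ and abbreviate $\Psi_\alpha$ to $\Psi$. For a polynomial mapping $g$, the symbol $|g|$ denotes the Euclidean norm of its coefficients in the monomial basis. For finite $p$ we put $q=\lceil p\rceil-1$ and $\nu=p-q\in(0,1]$. The letter $C$ denotes positive constants that do not depend on the iteration indices and may change from line to line.

## 2. Preliminaries

The following assumption is in force in Sections 2–5.

**Assumption A.** *$F$ is Lipschitz continuous on bounded subsets of $R^n_+$, and there is $\mu>0$ such that*

$$(x-y)^T(F(x)-F(y))\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in R^n_+.$$

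The NCP then has a unique solution $x^*$ [6, Theorem 2.3.3]. Let $X_R=\{x\ge0:\|x-x^*\|\le R\}$.

**Definition 2.1.** *Let $1<p<\infty$. The mapping $F$ is $p$-regular if there is a polynomial mapping $T$ of degree at most $q$ such that $\|F(x)-T(x)\|=O(\|x-x^*\|^p)$ as $x\to x^*$ in $R^n_+$.*

This holds if the derivatives of $F$ of order $q$ are Hölder continuous with exponent $\nu$ near $x^*$. Since $F$ and $T$ are bounded on $X_R$, a $p$-regular mapping satisfies

$$\|F(x)-T(x)\|\le C\|x-x^*\|^p\qquad(x\in X_R), \tag{3}$$

with $C$ depending on $R$.

The first lemma is essentially contained in [20]. We check that it needs no differentiability.

**Lemma 2.1.** *Every set $\{x\ge0:\Psi(x)\le c\}$ is bounded. For each $R>0$ there are $c_1,c_2>0$ such that*

$$c_1\|x-x^*\|^2\le\Psi(x)\le c_2\|x-x^*\|^2\qquad(x\in X_R). \tag{4}$$

**Proof.** Let $r(x)=\min\{x,F(x)\}$, componentwise. The pointwise estimates in [20, Lemma 3.2] give $\Psi(x)\ge\frac12(2-\sqrt2)^2\|r(x)\|^2$ everywhere. They also give $\Psi(x)\le C\|r(x)\|^2$ on any set where $x$ and $F(x)$ are bounded.

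Let $L$ be a Lipschitz constant of $F$ on $X_R$. On that set,

$$\frac{\mu}{1+L}\|x-x^*\|\le\|r(x)\|\le(1+L)\|x-x^*\|.$$

The left inequality is Pang's error bound [17], and the right one follows from $r(x^*)=0$. This proves (4).

For boundedness we use the argument of [8]. Suppose $x^m\ge0$ and $\|x^m\|\to\infty$. Passing to a subsequence, assume that $x_i^m\to\infty$ for $i$ in a nonempty set $I$ and that the other coordinates are bounded. Obtain $y^m$ from $x^m$ by setting the coordinates in $I$ to zero. Then $F(y^m)$ is bounded, and

$$\mu\sum_{i\in I}(x_i^m)^2\le\sum_{i\in I}x_i^m\left(F_i(x^m)-F_i(y^m)\right).$$

Hence $\max_{i\in I}F_i(x^m)\to\infty$. It follows that $\|r(x^m)\|\to\infty$, and so $\Psi(x^m)\to\infty$. □

The next lemma shows that a model of $F$ has to be accurate only at the point that it proposes.

**Lemma 2.2.** *Let $x^*\in B\subseteq R^n_+$ and $g:B\to R^n$. If $z\in B$ satisfies $g(z)^T(y-z)\ge0$ for all $y\in B$, then*

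$$\mu\|z-x^*\|\le\|g(z)-F(z)\|.$$

**Proof.** We have $F(x^*)^T(z-x^*)\ge0$ and $g(z)^T(z-x^*)\le0$. Therefore

$$\mu\|z-x^*\|^2\le F(z)^T(z-x^*)\le(F(z)-g(z))^T(z-x^*).$$

The Cauchy–Schwarz inequality completes the proof. □

## 3. Polynomial Models and Their Properties

Suppose that $F$ has been evaluated at points $z^0,\dots,z^{k-1}\in R^n_+\setminus\{x^*\}$. We build a polynomial model $g_k:R^n\to R^n$ by one of two rules.

**Rule I ($p$ given).** Let $g_k$ minimize

$$J_k(g)=|g|^2+\sum_{j<k}\frac{\|g(z^j)-F(z^j)\|^2}{\Psi(z^j)^p}$$

over the polynomial mappings of degree at most $q$.

**Rule II (no parameter).** Consider the pairs $(s,g)$ with $1\le s\le2+\sqrt k$, $\deg g\le1+\sqrt k$ and $|g|\le k+1$ that satisfy

$$\|g(z^j)-F(z^j)\|\le(k+1)\min\{1,\Psi(z^j)\}^{s/2}\qquad(j<k).$$

Choose a pair with the largest $s$, and let $g_k$ be its polynomial. If there is no such pair, put $g_k=0$.

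Rule I is a recursive least-squares problem, with one rank-one update for each new point. In Rule II the maximum is attained by compactness, and feasibility for fixed $s$ is a convex problem.

To analyze the rules, fix a finite $p$ and let $D=N_q$. For $\xi\in R^n\setminus\{0\}$ define

$$w(\xi)=\|\xi\|^{-p}\,(\xi^\beta)_{|\beta|\le q}\in R^D,$$

where $\beta$ runs over multi-indices. Put

$$e_j=\|z^j-x^*\|,\qquad w_j=w(z^j-x^*),\qquad A_k=I+\sum_{j<k}w_jw_j^T.$$

These quantities appear only in the proofs.

**Lemma 3.1.** *Let $F$ be $p$-regular, and let $\{z^j\}$ be any bounded sequence in $R^n_+\setminus\{x^*\}$. Let $g_k$ be given by Rule I with this $p$, or by Rule II. Then, for all large $k$,*

$$\|g_k(z^k)-F(z^k)\|\le\exp(C\sqrt k)\;e_k^p\left(1+w_k^TA_k^{-1}w_k\right)^{1/2}. \tag{5}$$

**Proof.** Choose $R$ with $\{z^j\}\subseteq X_R$. We first show that, for all large $k$,

$$\deg g_k\le1+\sqrt k,\qquad |g_k|\le k+1,\qquad \|g_k(z^j)-F(z^j)\|\le(k+1)\Psi(z^j)^{p/2}\quad(j<k). \tag{6}$$

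By (3), (4) and $e_j\le R$,

$$\|T(z^j)-F(z^j)\|\le C\min\{1,\Psi(z^j)\}^{p/2}.$$

Under Rule I this gives $J_k(g_k)\le J_k(T)\le C(k+1)\le(k+1)^2$ for large $k$, which implies (6). Under Rule II the pair $(p,T)$ is admissible for large $k$. The selected $s$ is then at least $p$, and (6) follows again.

The polynomial $g_k$ has at most $(2+\sqrt k)^n$ monomials in each component. By (6), its derivatives of orders $0,\dots,q+1$ are therefore bounded by $\exp(C\sqrt k)$ on $X_R$. Let $T_k$ be its Taylor polynomial of degree $q$ at $x^*$. Since $p\le q+1$,

$$\|g_k(x)-T_k(x)\|\le\exp(C\sqrt k)\|x-x^*\|^p\qquad(x\in X_R). \tag{7}$$

Let $h$ be any component of $T_k-T$, and write $h(x)=\sum_{|\beta|\le q}v_\beta(x-x^*)^\beta$. Then $\|v\|\le\exp(C\sqrt k)$. Moreover, (3), (4), (6) and (7) give

$$|v^Tw_j|=e_j^{-p}|h(z^j)|\le\exp(C\sqrt k)\qquad(j<k).$$

Hence $v^TA_kv\le\exp(C\sqrt k)$, after enlarging $C$. The Cauchy–Schwarz inequality yields

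$$|h(z^k)|=e_k^p|v^Tw_k|\le\exp(C\sqrt k)\,e_k^p\,(w_k^TA_k^{-1}w_k)^{1/2}.$$

Combining this with (3) and (7) at $x=z^k$ proves (5). □

**Remark 3.1.** For $p\le2$, Rule I may be restricted to affine mappings $Mx+b$ with $M+M^T$ positive semidefinite. To see this, apply Assumption A to the points $x^*+t[u]_+$ and $x^*+t[-u]_+$ and let $t\downarrow0$. This shows that $T$ belongs to the restricted class, so the proof above is unchanged.

We next estimate a determinant. List the degrees of the $D$ monomials of degree at most $q$ as $\delta_0\le\dots\le\delta_{D-1}$, and set $\delta_i=p$ for $i\ge D$. Equivalently,

$$\delta_i=\sum_{d:\,N_d\le i}\omega_d.$$

In particular, $\delta_0=0$ and $\delta_i\ge1$ for $i\ge1$. Since $N_0=\omega_0=1$, equation (2) gives

$$\sum_{i\ge1}(\delta_i-1)\tau^{-i}=\frac{\sum_{d\ge1}\omega_d\tau^{-N_d}}{1-\tau^{-1}}=1. \tag{8}$$

**Lemma 3.2.** *Let $r\ge D-1$, and let $\xi^0,\dots,\xi^r\in R^n$ satisfy $\|\xi^i\|=\exp(-b_i)$ with $b_0\ge\dots\ge b_r\ge0$. Then*

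$$\frac12\log\det\Big(I+\sum_{i=0}^rw(\xi^i)w(\xi^i)^T\Big)\le\sum_{i=0}^r(p-\delta_i)b_i+C(r+1),$$

*where $C$ depends only on $D$.*

**Proof.** Let $W$ be the matrix with rows $w(\xi^i)^T$. Its entries satisfy $|W_{i\beta}|\le\exp((p-|\beta|)b_i)$.

By the Cauchy–Binet formula, $\det(I+W^TW)$ is the sum of the squares of all minors of $W$, including the empty minor. There are at most $2^{D+r+1}$ minors. Each is a sum of at most $D!$ signed products of entries from distinct rows and distinct columns.

All the numbers $p-|\beta|$ and $b_i$ are nonnegative. By the rearrangement inequality, each product has absolute value at most

$$\exp\Big(\sum_{i<D}(p-\delta_i)b_i\Big).$$

The assertion follows because $p-\delta_i=0$ for $i\ge D$. □

Lemma 3.2 places no condition on the directions of the vectors $\xi^i$. This is why we will not need general position.

## 4. A Descent Method and Global Convergence

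The algorithm uses the following safeguard, which is the projection method with a search over its stepsize.

**Procedure H$(x)$.** *For $l=0,1,2,\dots$, start from $y=x$ and apply $y\leftarrow[y-2^{-l}F(y)]_+$ exactly $4^l$ times. Return the first resulting $y$ for which $\Psi(y)\le\frac12\Psi(x)$.*

**Algorithm 4.1**

**Step 1.** *Choose $x^0\in R^n_+$ and one of Rules I and II. Set $k:=0$.*

**Step 2.** *If $\Psi(x^k)=0$, stop.*

**Step 3.** *Form $g_k$ from $z^0,\dots,z^{k-1}$, and let*

$$B_k=\{y\ge0:\|y-x^k\|_\infty\le\Psi(x^k)^{1/4}\}.$$

*Find $z^k\in B_k$ such that $g_k(z^k)^T(y-z^k)\ge0$ for all $y\in B_k$. Evaluate $F(z^k)$.*

**Step 4.** *If $\Psi(z^k)\le\frac12\Psi(x^k)$, set $x^{k+1}:=z^k$. Otherwise, if $\Psi(x^k)\le2^{-(k+1)}\Psi(x^0)$, set $x^{k+1}:=x^k$. In the remaining case set $x^{k+1}:=\mathrm H(x^k)$.*

**Step 5.** *Set $k:=k+1$ and return to Step 2.*

A rejected point $z^k$ still enters all later models. The safeguard is called only when the merit value would otherwise fall behind the schedule $2^{-k}\Psi(x^0)$. With the restriction in Remark 3.1, the subproblem in Step 3 is a monotone affine variational inequality on a box.

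**Theorem 4.1.** *Under Assumption A, Algorithm 4.1 is well defined. At each iteration, either $x^{k+1}=x^k$ or $\Psi(x^{k+1})\le\frac12\Psi(x^k)$. Moreover,*

$$\Psi(x^k)\le2^{-k}\Psi(x^0),\qquad \|x^k-x^*\|\le\sqrt{c_2/c_1}\;2^{-k/2}\|x^0-x^*\|, \tag{9}$$

*and each iteration uses at most $1+6\Lambda^2$ evaluations of $F$, where*

$$\Lambda=\max\{1,\ L^2/\mu,\ \mu^{-1}\log(2c_2/c_1)\}.$$

*Here $L$ is a Lipschitz constant of $F$, and $c_1,c_2$ are the constants in (4), on a set $X_R$ containing $\{x\ge0:\Psi(x)\le\Psi(x^0)\}$.*

**Proof.** The point $z^k$ exists because $g_k$ is continuous and $B_k$ is nonempty, compact and convex [6, Corollary 2.2.5]. If $z^k=x^*$, then $z^k$ is accepted and the algorithm stops. Thus the rules are applied only to points different from $x^*$.

Let $y\in X_R$ and $0<t\le\mu/L^2$. Since $x^*=[x^*-tF(x^*)]_+$,

$$\|[y-tF(y)]_+-x^*\|^2\le(1-2t\mu+t^2L^2)\|y-x^*\|^2\le(1-t\mu)\|y-x^*\|^2.$$

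If $x\in X_R$ and $2^l\ge\Lambda$, the $l$th run of H$(x)$ therefore stays in $X_R$. It ends at a point with

$$\Psi(y)\le(c_2/c_1)\exp(-\mu2^l)\Psi(x)\le\tfrac12\Psi(x).$$

The smallest such $l$ satisfies $2^l\le2\Lambda$. Hence H uses at most $\frac43(2\Lambda)^2\le6\Lambda^2$ evaluations.

The descent property and the first bound in (9) now follow by induction from Step 4. The second bound follows from (4). □

Any other procedure that halves $\Psi$ on this level set, within a bounded number of evaluations and with output in $R^n_+$, can replace H. Only the constant in the evaluation count changes.

## 5. Order of Convergence

We first solve the recurrence that will arise from Lemmas 3.1 and 3.2.

**Lemma 5.1.** *Let $1\le\bar a_0\le\bar a_1\le\cdots$ tend to infinity. Suppose that*

$$\bar a_m+C(r+1)\sqrt{\bar a_m}\ \ge\ \sum_{i=1}^r(\delta_i-1)\bar a_{m-i}\qquad\text{whenever }D-1\le r\le m. \tag{10}$$

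*Then $\bar a_m\ge c\tau^m$ for some $c>0$ and all $m$.*

**Proof.** Fix $r\ge D$ with $\sum_{i=1}^r(\delta_i-1)\ge4$. For large $m$, the left side of (10) is at most $2\bar a_m$, so $\bar a_m\ge2\bar a_{m-r}$. Thus $\bar a_m$ grows at least geometrically, and the numbers

$$\varepsilon_m=C(m+1)/\sqrt{\bar a_m}$$

are summable. The tails $\theta_m=\sum_{i>m}(\delta_i-1)\tau^{-i}$ are also summable. By (8), $\theta_m<1$ for $m\ge D$.

Put $\kappa_m=\min_{j\le m}\bar a_j\tau^{-j}>0$. For $m\ge D$, inequality (10) with $r=m$ and identity (8) give

$$(1+\varepsilon_m)\,\bar a_m\tau^{-m}\ge(1-\theta_m)\kappa_{m-1}.$$

Hence $\kappa_m\ge\kappa_{m-1}(1-\theta_m)/(1+\varepsilon_m)$. The infinite product of these factors is positive, so $\inf_m\kappa_m>0$. □

We can now prove the main result.

**Theorem 5.1.** *Suppose that Assumption A holds and that $F$ is $p$-regular for some $p\in(1,\infty)$. Run Algorithm 4.1 from any $x^0\in R^n_+$, using Rule I with this $p$ or using Rule II. Then either the algorithm stops at $x^*$, or there is $c>0$ such that, for all large $k$, iteration $k$ uses exactly one evaluation of $F$ and*

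$$\max\{\|x^k-x^*\|,\ \Psi(x^k)\}\le\exp\left(-c\,\tau(n,p)^k\right). \tag{11}$$

*Consequently, $\log_{\tau(n,p)}\log(1/\epsilon)+O(1)$ evaluations suffice to obtain $\|x^k-x^*\|\le\epsilon$ as $\epsilon\downarrow0$. The constants depend on the problem and on the run, but not on $\epsilon$.*

**Proof.** Suppose that the algorithm does not stop. By (9) and the definition of $B_k$,

$$0<e_k\le\|x^k-x^*\|+\sqrt n\,\Psi(x^k)^{1/4}\le C2^{-k/4}.$$

Enlarge $R$ so that $X_R$ contains all $x^k$ and $z^k$. By (4), we have $\|x^k-x^*\|\le\Psi(x^k)^{1/4}$ for large $k$, and therefore $x^*\in B_k$.

Put $a_k=-\log e_k$. Choose $k_0\ge1$ so large that, for every $k\ge k_0$, we have $x^*\in B_k$, inequality (5) holds, $a_k\ge1$ and $k\le Ca_k$. Lemmas 2.2 and 3.1 then give

$$(p-1)a_k\le C\sqrt{a_k}+\tfrac12\log\left(1+w_k^TA_k^{-1}w_k\right)\qquad(k\ge k_0). \tag{12}$$

Let $S$ be any finite set of indices not smaller than $k_0$, and put

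$$A_k^S=I+\sum_{j\in S,\ j<k}w_jw_j^T.$$

Since $A_k-A_k^S$ is positive semidefinite, for $k\in S$ we have

$$1+w_k^TA_k^{-1}w_k\le1+w_k^T(A_k^S)^{-1}w_k=\frac{\det A_{k+1}^S}{\det A_k^S}.$$

These ratios telescope. Summing (12) over $S$ gives

$$(p-1)\sum_{k\in S}a_k\le C\sum_{k\in S}\sqrt{a_k}+\frac12\log\det\Big(I+\sum_{k\in S}w_kw_k^T\Big). \tag{13}$$

The sequence $\{a_k\}_{k\ge k_0}$ need not be monotone. It tends to infinity, however, so it has a nondecreasing rearrangement $\bar a_0\le\bar a_1\le\cdots$.

Given $D-1\le r\le m$, let $S$ consist of the indices that occupy positions $m-r,\dots,m$ in this rearrangement. Apply Lemma 3.2 with $b_i=\bar a_{m-i}$. Then (13) becomes

$$\sum_{i=0}^r(\delta_i-1)\bar a_{m-i}\le C(r+1)\sqrt{\bar a_m}.$$

Since $\delta_0=0$, this is (10). Lemma 5.1 yields $\bar a_m\ge c\tau^m$.

At least one of the $m+1$ numbers $a_{k_0},\dots,a_{k_0+m}$ is at least $\bar a_m$. Step 4 guarantees $\Psi(x^{j+1})\le2\Psi(z^j)$ for every $j$, and $\Psi(x^k)$ is nonincreasing. Hence

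$$\Psi(x^{k_0+m+1})\le2c_2\exp(-2c\tau^m).$$

Together with (4), this proves (11), with a smaller $c$.

Finally, (11) implies $\Psi(x^k)\le2^{-(k+1)}\Psi(x^0)$ for all large $k$. From then on H is never called, so $x^k$ is obtained with $k+O(1)$ evaluations in total. □

If $F$ is $C^\infty$ near $x^*$, the theorem applies to Rule II for every finite $p$. Since $\tau(n,p)$ increases to $\tau(n,\infty)$, the R-order is then at least $\tau(n,\infty)$.

## 6. A Lower Bound

A *deterministic method* is any rule that, from the values $F(y^0),\dots,F(y^{k-1})$, selects an estimate $\hat x^k\in R^n$ and the next evaluation point $y^k\in R^n$. Its memory and arithmetic are unrestricted, and it need not be a descent method.

For finite $p$, let $\|f\|_p$ be the maximum of the sup norms on $R^n$ of the derivatives of $f$ of orders $0,\dots,q$ and the $\nu$-Hölder seminorm of its $q$th derivative. Derivatives are measured in the operator norm. Let $\mathbf 1=(1,\dots,1)^T$ and $G_0(x)=x-\mathbf 1$. If $\|F-G_0\|_p\le\eta<1$, then $F$ is $p$-regular, strongly monotone with modulus $1-\eta$, and Lipschitz continuous with constant $1+\eta$.

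**Theorem 6.1.** *Let $p\in(1,\infty)$ and $\eta\in(0,1)$. There is a constant $C=C(n,p,\eta)$ with the following property. For every deterministic method there is a mapping $F$ with $\|F-G_0\|_p\le\eta$ whose NCP solution satisfies*

$$\|\hat x^k-x^*\|\ge\exp\left(-C\,\bar\tau(n,p)^k\right)\qquad\text{for all }k\ge0. \tag{14}$$

*For $p=\infty$, the same conclusion holds with a $C^\infty$ mapping $F$ satisfying $\|F-G_0\|_2\le\eta$.*

**Proof.** Let $p$ be finite. We construct smooth mappings $G_k$, closed balls $U_k$ with centers $c^k$ and radii $u_k$, and smooth scalar functions $\psi_k$. Let $y^0,\dots,y^{k-1}$ be the first $k$ evaluation points of the method applied to $G_k$. We maintain

$$G_k(c^k)=0,\qquad \|G_k-G_0\|_p\le(1-2^{-k})\eta, \tag{15}$$

$$\|\psi_k\|_p\le1,\qquad \psi_k(y^j)=0\ \ (0\le j<k),\qquad \psi_k\ge2^{k+2}u_k/\eta\ \text{ on }U_k. \tag{16}$$

Start with $c^0=\mathbf 1$, $u_0=\eta/4$ and $\psi_0=1$. For $j<0$, put $u_j=u_0$ and $\ell_j(x)=x_1$.

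*Moving the solution.* The values of $G_k$ determine $y^k$ and $\hat x^k$. Any $n$ points of $R^n$ lie in an affine hyperplane. We can therefore choose an affine function $\ell_k$ such that

$$\|\nabla\ell_k\|=1,\qquad \ell_k(c^k)\ge0,\qquad \ell_k(y^j)=0\quad(\max\{0,k-n+1\}\le j\le k).$$

Of the two points $c^k+\frac14u_k\nabla\ell_k$ and $c^k+\frac34u_k\nabla\ell_k$, at least one has distance at least $u_k/4$ from $\hat x^k$. Call it $c^{k+1}$, and set

$$G_{k+1}(x)=G_k(x)-\frac{\psi_k(x)}{\psi_k(c^{k+1})}\,G_k(c^{k+1}).$$

By (15), $\|G_k(c^{k+1})\|\le2u_k$. Hence (16) gives $\|G_{k+1}-G_k\|_p\le2^{-k-1}\eta$, and (15) holds for $k+1$. Since $G_{k+1}=G_k$ at $y^0,\dots,y^{k-1}$, the points $y^0,\dots,y^k$ and $\hat x^0,\dots,\hat x^k$ do not change.

Define

$$u_{k+1}=\frac{\eta}{2^{k+3}C_1}\prod_{d=0}^qu_{k-dn}^{\omega_d}, \tag{17}$$

where $C_1=C_1(n,p)\ge16$ is fixed below. Then $u_{k+1}\le u_k/16$, so $U_{k+1}\subseteq U_k$. By induction, every $x\in U_{k+1}$ satisfies

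$$\ell_j(x)\ge u_j/8\quad(j\le k),\qquad \|x-\hat x^k\|\ge u_k/8. \tag{18}$$

*Constructing the next perturbation.* Fix a smooth function $\chi:R^n\to[0,1]$ that equals one for $\|x\|\le\frac12$ and zero for $\|x\|\ge1$. With $\rho=u_{k-qn}/8$, put

$$\psi_{k+1}(x)=\frac{\rho^p}{C_0}\,\chi\!\left(\frac{x-c^{k+1}}{\rho}\right)\prod_{d=0}^{q-1}\frac{\ell_{k-dn}(x)}{\max\{\rho,\ell_{k-dn}(c^{k+1})\}}.$$

In the variable $(x-c^{k+1})/\rho$, each factor in the product is affine, with constant term in $(0,1]$ and gradient of norm at most one. Since $\rho\le1$, a constant $C_0=C_0(n,p)\ge1$ ensures $\|\psi_{k+1}\|_p\le1$.

For $k-qn<j\le k$ with $j\ge0$, one of the affine factors vanishes at $y^j$. For $0\le j\le k-qn$, inequality (18) and $\ell_j(y^j)=0$ give $\|y^j-c^{k+1}\|\ge u_j/8\ge\rho$, so the cutoff vanishes at $y^j$. Thus $\psi_{k+1}$ vanishes at $y^0,\dots,y^k$.

On $U_{k+1}$ the cutoff equals one. Also $\ell_{k-dn}(x)\ge\frac12\ell_{k-dn}(c^{k+1})$ there, because $u_{k+1}\le u_k/16$. By (18), the factor with index $d$ is at least $u_{k-dn}/(2u_{k-qn})$. Therefore

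$$\psi_{k+1}\ge\frac1{8^p2^qC_0}\prod_{d=0}^qu_{k-dn}^{\omega_d}\qquad\text{on }U_{k+1}.$$

With $C_1=8^p2^qC_0$, definition (17) now gives (16) for $k+1$.

*Passing to the limit.* The differences $G_k-G_0$ converge in $\|\cdot\|_p$. Hence $G_k$ converges to a mapping $F$ with $\|F-G_0\|_p\le\eta$. The centers converge to a point $x^*$ lying in every $U_k$, and $F(x^*)=0$. Since $x^*\in U_0$, we have $x^*>0$, so $x^*$ solves the NCP.

For each $j$ we have $F(y^j)=G_{j+1}(y^j)$. The method applied to $F$ therefore produces exactly the points used in the construction. By (18), $\|\hat x^k-x^*\|\ge u_k/8$.

Put $\lambda_k=-\log u_k$. From (17),

$$\lambda_{k+1}\le\sum_{d:\ dn\le k}\omega_d\lambda_{k-dn}+C(k+1). \tag{19}$$

By (2), the numbers $M_k=\max_{0\le j\le k}\lambda_j\bar\tau^{-j}$ satisfy

$$M_{k+1}\le M_k+C(k+1)\bar\tau^{-(k+1)}.$$

They are therefore bounded, which proves (14).

*The case $p=\infty$.* Use an integer $p_k\ge2$ in place of $p$ when defining $u_{k+1}$ and $\psi_{k+1}$, and use $\|\cdot\|_2$ in (15). Let $p_k$ increase to infinity so slowly that

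$$p_k+\log C_1(n,p_k)=O(k+1).$$

Then (19) holds with all $\omega_d=1$. The series $\sum_k\|G_{k+1}-G_k\|_s$ converges for every integer $s\ge2$, so $F$ is $C^\infty$. The rest of the proof is unchanged. □

Theorems 5.1 and 6.1 together give the following result.

**Corollary 6.1.** *Let $0<\nu\le1$. Consider strongly monotone NCPs in $R^n$ with $F$ continuously differentiable and $\nabla F$ locally Hölder continuous with exponent $\nu$. The largest R-order per evaluation that a deterministic method can guarantee on this class is the root $\tau>1$ of*

$$\tau^{n+1}=\tau^n+\nu.$$

*Algorithm 4.1 attains this order under Rule II, and under Rule I with $p=1+\nu$.* □

This root tends to one as $\nu\downarrow0$. Hence continuous differentiability alone does not allow any deterministic method to guarantee a fixed order greater than one.

## 7. Concluding Remarks

For strongly monotone NCPs with a Lipschitz Jacobian, we have replaced the linear convergence in [20] by convergence of order $\tau_n$ per evaluation, and shown that no deterministic method can guarantee more. The algorithm remains a descent method for $\Psi_\alpha$ and needs no problem constants.

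For $n\ge2$ and $p>2$, our bounds do not coincide. For example, when $n=2$ the optimal order is approximately $1.466$ for Lipschitz Jacobians. For $C^\infty$ mappings it lies between $\tau(2,\infty)\approx1.550$ and $\bar\tau(2,\infty)\approx1.618$. In general, $\bar\tau(n,\infty)$ solves $t^n=t^{n-1}+1$. Thus, for $n\ge2$, unlimited smoothness gains at most as much as lowering the dimension by one. We have not determined the exact order in this range, and our lower bound does not cover randomized methods.

The analysis counts evaluations of $F$ in exact arithmetic. The models of higher degree lead to subproblems that need not be monotone, and the constant in (11) may depend on $n$. The affine version in Remark 3.1 is the natural candidate for implementation. Its behavior in finite precision remains to be studied.
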